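# Analysis of High Dimensional Density Estimation: The Exact Sample Size Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exponential order of the number of samples needed to estimate a smooth density on $\mathbb R^d$ under the $\ell_1$ criterion as $d$ grows. The log-density is assumed to have a bounded Hessian. The density may be multimodal and heavy tailed, and no convexity or low dimensional structure is imposed. Let $\sigma^*$ be the information per coordinate that the Langevin diffusion of the density retains about its starting point after a long fixed time. We construct one estimator, without tuning parameters, that is consistent with $e^{sd}$ samples whenever $s>\sigma^*$. If $s<\sigma^*$, then no estimator is consistent, even if the log-density is known up to an error $o(d)$. The exponent is zero under a log-Sobolev inequality and for products of heavy tailed densities. Among densities with unit curvature whose typical values are at least $e^{-hd}$, the worst case exponent is $h-\frac12\ln(2\pi e)$. In contrast, kNN and standard kernel estimators need $d^{(1/4+o(1))d}$ samples, even for the Gaussian density.

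**Index Terms.** Density estimation, KNN, curse of dimensionality, Langevin diffusion

## I. Introduction

Nonparametric methods, such as the kernel method and the $k$ nearest neighbor (kNN) method [2], estimate a probability density function (pdf) from $N$ independent samples without a model for its shape. Their theory is usually expressed through convergence rates in a fixed dimension $d$. Zhao and Lai [1] studied pdfs on $\mathbb R^d$ whose first two derivatives decay together with the pdf, and measured the tail by the probability that $f(X)$ is small. For light tails, they showed that a truncated kNN estimator attains the minimax $\ell_1$ rate $N^{-2/(d+4)}$ up to logarithmic factors. For heavy tails, their bound improves on the kernel estimator.

The constants in such rates depend on $d$, so the rates do not tell us how many samples are needed before the error becomes small. There is a simple reason why this number can be exponential in $d$: a pdf may have $e^{cd}$ separate modes, and most of them must be visited. It is much less clear whether this is the only reason. Even a single mode has a large volume, and local averaging has to fill that volume with samples.

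Several works address parts of this question. Minimax bounds with growing dimension were derived for classical smoothness classes in [3], and log-concave densities need exponentially many samples in the worst case [4]. Better rates hold under conditional independence assumptions [5]. For pdfs with a Lipschitz score, [6] found the rate of score estimation in fixed dimension and asked for bounds that apply when $d$ grows, and [7] separates learning a distribution from learning its score. Kernel estimators with exponentially many samples were analyzed in [8].

Two results are closest to our method. Bizeul and Klartag [9] showed that Lipschitz regression under a Gaussian design needs only polynomially many samples at a fixed accuracy. Koehler, Lee and Vuong [10] showed that a Markov chain started at the data can sample a multimodal distribution, provided that its dynamics are known accurately. We are not aware of an earlier result that identifies the sample size exponent of a general smooth pdf.

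In this paper, we identify this exponent for all pdfs whose logarithm has a bounded Hessian and whose tail satisfies a condition of the type used in [1]. Start the Langevin diffusion of $f$ at a random point, and consider how much information about that point survives after a long time that does not depend on $d$. This information measures the logarithm of the number of metastable states of $f$. Counting states through finite time dynamics is an idea from the physics of glasses [11]. Our main result is that this count is also the sample complexity, up to a factor $e^{o(d)}$. Thus the need to visit the states is the only source of exponential cost.

The first part of our analysis is an upper bound. The diffusions started at the samples together cover $f$. We show that, on the region reached by one of them, the unknown log-density has a description of subexponential length. The difficulty is that this region depends on the unknown pdf, and the regions of two similar pdfs can be almost disjoint.

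The second part is a lower bound around every given pdf. When the information stops decreasing, the regions reached by the diffusion can be enlarged with little gain in probability. We can then move almost all of the mass to a random collection of these regions, while keeping the Hessian bounded.

The rest of the paper has five sections. Section II introduces the model. Section III gives the two bounds for finite $N$ and $d$. Section IV derives the exponent and compares it with the kNN and kernel methods. Section V gives examples, and Section VI concludes. All proofs are in the appendices.

## II. Smooth Densities and Langevin Information

Let $X_1,\ldots,X_N$ be i.i.d. with pdf $f$, and let $\|\hat f-f\|_1=\int|\hat f-f|$. An estimate need not integrate to one. The estimate $\hat f=0$ has error $1$, so a minimax risk near $1$ means that nothing can be learned. We write $|\cdot|$ for the Euclidean norm, $v_d$ for the volume of the unit ball, $D(\cdot\|\cdot)$ for the KL divergence, and $C$ for absolute constants that may change from line to line.

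**Assumption 1.** The pdf has the form $f=e^{-V}$, in which $V$ is twice continuously differentiable and $\|\nabla^2V(x)\|_{op}\le L$ for all $x\in\mathbb R^d$.

Denote the set of these pdfs by $\mathcal F(L)$. A dilation reduces any $L$ to $L=1$. For $L=1$, integrating the bound $f(x+z)\ge f(x)\exp(-\nabla V(x)\cdot z-|z|^2/2)$ over $z$ gives

$$|\nabla V(x)|^2+d\ln(2\pi)\le 2V(x).\tag{1}$$

Hence $f\le1$, $|\nabla f|\le f(1+\ln\frac1f)$ and $\|\nabla^2f\|_{op}\le2f(1+\ln\frac1f)$. Assumption 1 therefore implies conditions (a)–(c) of [1, Theorem 3], with constants that do not depend on $d$. It holds for Gaussian, logistic and Cauchy densities and for their products, and it allows any number of modes.

The Langevin diffusion of $f$ is

$$dY_t=-\nabla V(Y_t)\,dt+\sqrt2\,dW_t,$$

in which $W$ is a Brownian motion. Let $p_t(x,y)$ be its transition density, $p_t(x,A)$ the transition probability, and $P_t$ the semigroup. The diffusion is reversible with respect to $f$. Thus $u_t(x,y)=p_t(x,y)/f(y)$ is symmetric, and $P_su_t(x,\cdot)=u_{t+s}(x,\cdot)$. For $Y_0\sim f$, we define the *Langevin information*

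$$\iota_t=\ln u_t(Y_0,Y_t).\tag{2}$$

Its mean is the mutual information $I(Y_0;Y_t)$.

To interpret (2), suppose that $f$ has $M$ modes of equal mass, and that by time $t$ the diffusion has mixed within its mode without leaving it. Then $u_t(Y_0,Y_t)\approx M$ and $\iota_t\approx\ln M$, regardless of the shapes and volumes of the modes.

## III. Bounds for a Given Dimension

### A. Upper bound

The following bound holds for every pdf in $\mathcal F(L)$, with no tail condition.

**Theorem 1.** Let $LT\ge1$, $\epsilon\in(0,1/2]$, $M\ge1$ and $N\ge3$. Suppose that

$$\frac N{\ln N}\ge Me^{\Delta},\qquad \Delta=Ce^{5LT}\epsilon^{-6}d^{3/4}\ln^2(d+1),\tag{3}$$

for a sufficiently large absolute constant $C$. Then there is an estimator, depending only on these parameters, such that for every $f\in\mathcal F(L)$ and every $t\in(0,T]$,

$$\mathbb E\|\hat f-f\|_1\le12\,\mathrm P(\iota_t>\ln M)+\epsilon.\tag{4}$$

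*Proof.* See Appendix B.

Condition (3) asks for about $e^\Delta$ samples per state, and $\Delta$ is sublinear in $d$. The estimator is built on the following partition.

**Lemma 1.** Let $T\ge1$, $\epsilon\in(0,1/2]$, $B\ge1$ and $x\in\mathbb R^d$. Consider the pdfs in $\mathcal F(1)$ that satisfy

$$V(x)\le B,\qquad|\nabla V(x)|\le2\sqrt{d/\epsilon}.\tag{5}$$

They can be partitioned into at most $B\exp(e^{\Delta_0})$ cells, with $\Delta_0=Ce^{5T}\epsilon^{-6}d^{3/4}\ln^2(d+1)$, such that any $f=e^{-V}$ and $f'=e^{-V'}$ in the same cell satisfy

$$p_T\big(x,\{y:|V(y)-V'(y)|>\epsilon\}\big)\le\epsilon.$$

Here $p_T$ is the transition probability of $f$.

*Proof.* See Appendix B-A.

The estimator forms this partition near each of the first $\lceil M/\epsilon^2\rceil$ samples, intersects the partitions, and takes one pdf from each resulting cell. It then selects among these finitely many pdfs by the minimum distance method [13], using the remaining samples. Describing a pdf by some samples and some additional bits is a compression scheme in the sense of [12].

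The parameters can be fixed in advance. Let $\hat f_0$ be the estimator with

$$L=T=\sqrt{\ln\ln(d+16)},\qquad\epsilon=1/\ln(d+16),\qquad M=Ne^{-\Delta}/\ln N,$$

and let $\hat f_0=0$ if $N<3$ or $M<1$. Then $\Delta=O(d^{3/4}\ln^{13}d)$, and $\hat f_0$ depends only on the data.

### B. Lower bound

A lower bound at a single pdf must refer to a neighborhood of it. We use

$$\mathcal N(f;L,a)=\Big\{f'\in\mathcal F(L):\sup_x|\ln f'(x)-\ln f(x)|\le a\Big\}.$$

By (1), $|\ln f|$ is at least of order $d$ when $f\in\mathcal F(1)$. For $a=o(d)$, the neighborhood thus specifies the log-density everywhere with vanishing relative error.

**Theorem 2.** Let $f\in\mathcal F(1)$ and $T,M,w\ge1$. Suppose that

$$\mathrm P(\iota_{T+1}>\ln M)-\mathrm P(\iota_T>\ln M+w)\ge e^{-w}.\tag{6}$$

If $1\le N\le Me^{-37w}$, then

$$\inf_{\hat f}\sup_{f'\in\mathcal N(f;500,26w)}\mathbb E_{f'}\|\hat f-f'\|_1\ge1-7e^{-w}.\tag{7}$$

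*Proof.* See Appendix C.

Condition (6) holds when the information stays within $w$ of $\ln M$ for one unit of time. The estimator in (7) may depend on $f$. Comparing with Theorem 1, we see that both bounds locate the required sample size near $M$. We have not tried to optimize the numerical constants.

## IV. Sample Size Exponent in High Dimensions

### A. Individual distributions

We now consider an arbitrary sequence of pdfs $f_d$ on $\mathbb R^d$.

**Assumption 2.** There are constants $C_0$ and $\beta>0$ such that, for every $d$,

(a) $f_d\in\mathcal F(1)$;

(b) $\mathrm P(f_d(X)<t)\le C_0^d\,t^\beta$ for all $t>0$, in which $X\sim f_d$.

Condition (b) is the tail condition of [1], with a constant that may grow exponentially, as it does for product distributions. Define

$$\sigma(T)=\inf\Big\{s\ge0:\limsup_{d\to\infty}\frac1d\ln\mathrm P(\iota_T>sd)<0\Big\},\qquad\sigma^*=\inf_{T\ge1}\sigma(T).\tag{8}$$

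If $\iota_T/d$ concentrates exponentially fast around a constant, then $\sigma(T)$ is that constant. We do not assume such concentration.

**Theorem 3.** Under Assumption 2, $\sigma^*$ is finite. Let $s>0$ and $N=\lceil e^{sd}\rceil$.

(a) If $s>\sigma^*$, then for every $L\ge1$ and every sequence $a_d=o(d)$,

$$\lim_{d\to\infty}\ \sup_{f\in\mathcal N(f_d;L,a_d)}\mathbb E\|\hat f_0-f\|_1=0.$$

(b) If $s<\sigma^*$, then there is a sequence $a_d=o(d)$ such that

$$\limsup_{d\to\infty}\ \inf_{\hat f}\sup_{f\in\mathcal N(f_d;500,a_d)}\mathbb E\|\hat f-f\|_1=1.$$

*Proof.* See Appendix D.

The estimator in (a) knows nothing about $f_d$, while those in (b) know it exactly. Hence $\hat f_0$ attains the best possible exponent around every sequence at once. The $\limsup$ in (b) is needed because the pdfs in different dimensions may be unrelated.

### B. Distributions with a given density level

The lower bound $N^{-\beta}$ in [1] reflects the mass of the region where $f$ is below the order $1/N$. We can now find the dimensional constant in this cutoff. Let

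$$\mathcal H(h)=\big\{f\in\mathcal F(1):\mathrm P(f(X)<e^{-hd})\le1/d\big\},\qquad h_0=\tfrac12\ln(2\pi e).$$

**Theorem 4.** Let $h>h_0$, $s>0$ and $N=\lceil e^{sd}\rceil$. Then

$$\lim_{d\to\infty}\ \inf_{\hat f}\sup_{f\in\mathcal H(h)}\mathbb E\|\hat f-f\|_1=\begin{cases}0&\text{if }s>h-h_0,\\1&\text{if }s<h-h_0.\end{cases}$$

In the first case, the limit is attained by $\hat f_0$.

*Proof.* See Appendix E.

In the worst case, each sample accounts for a volume of $(2\pi e)^{d/2}$, which is the volume of the typical set of a Gaussian with the largest allowed curvature. Here the upper and lower bounds use exactly the same curvature constant. Under Assumption 2, it follows that any $s>\beta^{-1}\ln C_0-h_0$ is sufficient.

### C. kNN and kernel estimators

Let $n(x,r)$ be the number of samples in the closed ball $B(x,r)$. We call an estimator *local* if, for all $x$,

$$\hat f(x)\le f^*(x):=\sup_{r>0}\frac{n(x,r)}{Nv_dr^d}.$$

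This includes the kNN estimator, its truncated version in [1], and kernel estimators whose kernel is a radially nonincreasing pdf. The value of $k$, the truncation radius and the bandwidth may depend on $x$, on the data, and even on $f$.

**Theorem 5.** Fix $\eta\in(0,1/4)$ and $h>h_0$.

(a) If $N\ge d^{(1/4+\eta)d}$, then the $\ell_1$ risk of a suitable local estimator tends to zero uniformly over $\mathcal H(h)$.

(b) If $N\le d^{(1/4-\eta)d}$ and $f$ is the standard Gaussian pdf, then all local estimators satisfy $\liminf_{d\to\infty}\mathbb E\|\hat f-f\|_1\ge1$.

*Proof.* See Appendix F.

Local estimators can have the optimal rate in each fixed dimension. Nevertheless, Theorems 4 and 5 show that they need $d^{(1/4+o(1))d}$ times more samples than necessary. The reason is that a ball of radius much larger than $d^{1/4}$ has a large bias, while smaller balls are empty.

## V. Examples

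The exponent can often be found without computing the transition density. Write $\mathrm{Ent}_f(\psi)=\mathbb E_f[\psi\ln\psi]-\mathbb E_f\psi\,\ln\mathbb E_f\psi$.

**Proposition 1.** Let Assumption 2 hold.

(a) If $f_d$ is a rotation of the product $f_1^{\otimes d}$, then $\sigma^*=0$.

(b) Suppose that there are constants $A>0$ and $b\ge0$ such that, for all $d$ and all smooth $\phi$,

$$\mathrm{Ent}_{f_d}(\phi^2)\le2A\,\mathbb E_{f_d}|\nabla\phi|^2+bd\,\mathbb E_{f_d}\phi^2.$$

Then $\sigma^*\le b$.

(c) Suppose that $\mathbb R^d$ is partitioned into sets of probability at most $e^{-bd}$. If, for each fixed $T$, the probability that $Y_0$ and $Y_T$ lie in the same set stays bounded away from zero, then $\sigma^*\ge b$.

*Proof.* See Appendix G.

Part (a) covers suitably scaled Gaussian, Cauchy and Student products. By Theorem 3, subexponentially many samples also suffice after an arbitrary interaction of size $o(d)$ with bounded Hessian is added to the log-density. Heavy tails alone therefore do not cause an exponential cost.

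Part (b) with $b=0$ covers pdfs that satisfy a log-Sobolev inequality with a dimension-free constant, whether or not they are log-concave. By the chain rule for entropy, an equal mixture of $e^{bd}$ such pdfs satisfies (b). If the diffusion also tends to remain in its component, so that (c) applies, then $\sigma^*=b$.

## VI. Conclusion

We have determined the exponential order of the sample complexity of $\ell_1$ density estimation for pdfs whose logarithm has a bounded Hessian.

Firstly, around every sequence of such pdfs with a polynomial tail condition, the exponent equals the long time Langevin information per coordinate, and one estimator attains it.

Secondly, the worst case exponent at density level $e^{-hd}$ is $h-\frac12\ln(2\pi e)$, whereas local averaging needs superexponentially many samples.

These results concern sample size only. Our estimator is not computationally efficient, and its dependence on $\epsilon$ is poor in fixed dimension. We also do not claim that the power $d^{3/4}$ in (3) is optimal.

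## Appendix A. Preliminary Facts

Throughout this appendix, $f\in\mathcal F(1)$.

**Harnack inequality.** Wang's inequality [15] with $\nabla^2V\succeq-I$ gives, for $t\ge1$ and $\phi\ge0$,

$$(P_t\phi(x))^2\le e^{2|x-y|^2}P_t(\phi^2)(y).\tag{9}$$

Thus the $\chi^2$ divergence between $p_t(x,\cdot)$ and $p_t(y,\cdot)$ is at most $e^{2|x-y|^2}-1$, which implies

$$|p_t(x,A)-p_t(y,A)|\le|x-y|\qquad\text{if }|x-y|\le1/2.\tag{10}$$

Multiply (9) by $e^{-2|x-y|^2}f(y)$ and integrate over $y$. Taylor's formula gives $\int e^{-2|x-y|^2}f(y)dy\ge(2\pi/5)^{d/2}f(x)\ge f(x)$. Hence $(P_t\phi(x))^2\le\mathbb E_f\phi^2/f(x)$, and by duality,

$$\mathbb E[e^{\iota_t}\mid Y_0=x]=\|u_t(x,\cdot)\|_{L^2(f)}^2\le e^{V(x)},\qquad t\ge1.\tag{11}$$

**Change of measure.** Consider two processes with the same starting point, noise $\sqrt2\,dW_t$, and drifts $b,b'$ that are Lipschitz functions of the past. By Girsanov's theorem [16, Ch. 7], the KL divergence between their laws on $[0,T]$ is at most

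$$\frac14\,\mathbb E\int_0^T|b_t-b'_t|^2dt,\tag{12}$$

with both drifts evaluated along the first process. We also use the standard inequalities

$$P(A)\le\frac{D(P\|Q)+\ln2}{\ln(1/Q(A))},\qquad P\Big(\ln\frac{dP}{dQ}>a\Big)\le\frac{D(P\|Q)+1}{a}\quad(a>0).\tag{13}$$

**Gradient bound.** For a smooth compactly supported cutoff $0\le\chi\le1$, integration by parts gives $\mathbb E[\chi^2|\nabla V|^2]=\mathbb E[\chi^2\operatorname{tr}\nabla^2V+2\chi\nabla\chi\cdot\nabla V]$. Apply the Cauchy–Schwarz inequality and let $\chi\to1$ with $\sup|\nabla\chi|\to0$. This yields

$$\mathbb E|\nabla V(X)|^2\le d.\tag{14}$$

**Selection.** Given a finite family $\mathcal G$ of pdfs and $n$ independent samples, the minimum distance estimate [13, Chs. 6–7] satisfies

$$\mathbb E\|\hat f-f\|_1\le3\min_{g\in\mathcal G}\|g-f\|_1+C\sqrt{\ln(2|\mathcal G|)/n}.\tag{15}$$

## Appendix B. Proof of Theorem 1

Rescaling space by $\sqrt L$ and time by $L$ preserves both $\iota$ and the $\ell_1$ error. We may therefore take $L=1$ and $T\ge1$. Let $\delta=\mathrm P(\iota_t>\ln M)$. We prove the bound $12\delta+40\epsilon$. Replacing $\epsilon$ by $\epsilon/40$ then gives (4).

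**Construction.** Set

$$n=\lceil M/\epsilon^2\rceil,\qquad B=\ln M+(d+1)\ln(13T/\epsilon)+2\sqrt{d/\epsilon}.$$

For $i\le n$, round $X_i$ to a point $x_i$ of a fixed grid, with $|X_i-x_i|\le\epsilon$. At $x_i$, take the partition of Lemma 1 and add one exceptional cell for the pdfs that violate (5). Let $\mathcal G$ contain one pdf from each nonempty cell of the common refinement of these $n$ partitions. There are only countably many values of $(x_1,\ldots,x_n)$, so this choice is measurable. Apply (15) to $\mathcal G$ and the other $N-n$ samples.

**Covering by the diffusion.** Let $f_n=n^{-1}\sum_{i\le n}p_T(X_i,\cdot)$. We use a soft covering argument [14] to show that

$$\mathbb E\|f_n-f\|_1\le2\delta+\epsilon.\tag{16}$$

The diffusion preserves $f$ and contracts the $\ell_1$ distance, so it suffices to prove this with $t$ in place of $T$. Write $u_t=u'+u''$, with $u'=u_t\mathbf 1(u_t\le M)$. For each $y$, the variable $u_t(X,y)$ has mean one, so $\operatorname{Var}u'(X,y)\le M$. The part $u'$ therefore contributes at most $\sqrt{M/n}\le\epsilon$. The part $u''$ contributes at most $2\iint u''(x,y)f(x)f(y)\,dx\,dy=2\delta$.

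**Probability of the exceptional cell.** By (14), $\mathbb E|Y_t-Y_0|\le3T\sqrt d$. With probability at least $1-\epsilon$, the point $Y_t$ thus lies in the ball of radius $3T\sqrt d/\epsilon$ around $Y_0$. This ball has volume at most $v=(13T/\epsilon)^d$. The probability that $Y_t$ lies in it and $p_t(Y_0,Y_t)<\epsilon/v$ is at most $\epsilon$. Since $V(Y_t)=\iota_t-\ln p_t(Y_0,Y_t)$ and $Y_t\sim f$,

$$\mathrm P\big(V(X)>\ln M+\ln(v/\epsilon)\big)\le\delta+2\epsilon.$$

Also $\mathrm P(|\nabla V(X)|>\sqrt{d/\epsilon})\le\epsilon$. If neither event occurs at $X_i$, then (5) holds at $x_i$. Hence $f$ is exceptional at $x_i$ with probability at most $\delta+3\epsilon$.

**Bound of the error.** Let $f'\in\mathcal G$ represent the cell of $f$, and let $A=\{|V-V'|>\epsilon\}$. If $f$ is not exceptional at $x_i$, then Lemma 1 and (10) give $p_T(X_i,A)\le2\epsilon$. Therefore

$$\int_Af\le\frac12\|f_n-f\|_1+2\epsilon+\frac1n\#\{i:f\text{ is exceptional at }x_i\}.$$

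Outside $A$ we have $f'\ge(1-\epsilon)f$. Both functions are pdfs, so $\|f-f'\|_1=2\int(f-f')_+\le2\int_Af+2\epsilon$. With (16), this gives $\mathbb E\|f-f'\|_1\le4\delta+13\epsilon$.

Finally,

$$\ln(2|\mathcal G|)\le1+n(1+\ln B+e^{\Delta_0})\le CM\epsilon^{-2}e^{\Delta_0}\ln N.$$

If the constant in (3) is large enough, then $n\le N/2$ and the last term of (15) is at most $\epsilon$. The risk is at most $12\delta+40\epsilon$. ∎

### A. Proof of Lemma 1

In this subsection, $\|\cdot\|_q$ is the $L^q$ norm under the standard Gaussian measure. We first prove an entropy bound, whose $L^2$ version is essentially that of [9].

**Lemma 2.** Let $q\ge2$, $\eta\in(0,1]$ and $a\ge1$. The $C^1$ functions $F$ on $\mathbb R^n$ with $\||\nabla F|\|_{2q}\le1$ and $|\mathbb EF|\le a$ can be partitioned into at most $a\exp((n+1)^k)$ cells of $L^q$ diameter at most $\eta$, in which $k=Cq^2\eta^{-2}\ln(2q/\eta)$.

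*Proof.* Let $\xi,\xi'$ be independent standard Gaussian vectors. Put $\xi_\theta=\xi\cos\theta+\xi'\sin\theta$ and $S_\theta F=\mathbb E[F(\xi_\theta)\mid\xi]$. The derivative of $\xi_\theta$ in $\theta$ is standard Gaussian and independent of $\xi_\theta$. Integrating along this path, as in [17], gives

$$\|F-S_\theta F\|_r\le\theta\sqrt r,\qquad2\le r\le2q.$$

Taking $\theta=\pi/2$ shows that $\|F-\mathbb EF\|_{2q}\le3\sqrt q$. The Poincaré inequality gives $\|F-\mathbb EF\|_2\le1$.

Now set

$$\theta=\frac{\eta}{4\sqrt q},\qquad\zeta=\Big(\frac\eta{24\sqrt q}\Big)^q,\qquad k_0=\lceil2\theta^{-2}\ln(4/\zeta)\rceil,$$

and let $\bar F=S_\theta F-\mathbb EF$. The operator $S_\theta$ multiplies the Hermite component of degree $j$ by $\cos^j\theta\le e^{-j\theta^2/2}$. Hence $\bar F$ is within $L^2$ distance $\zeta/4$ of the unit ball of the polynomials of degree at most $k_0$. That space has dimension at most $(n+1)^{k_0}$. Covering its unit ball at radius $\zeta/4$ gives at most $(9/\zeta)^{(n+1)^{k_0}}$ cells, in each of which $\|\bar F-\bar F'\|_2\le\zeta$. Within a cell,

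$$\mathbb E|\bar F-\bar F'|^q\le\|\bar F-\bar F'\|_2\,\|\bar F-\bar F'\|_{2q-2}^{q-1}\le\zeta(6\sqrt q)^{q-1}\le(\eta/4)^q.$$

Split each cell into at most $9a/\eta$ parts, in which the means differ by at most $\eta/4$. Since $\|F-S_\theta F\|_q\le\eta/4$, each part has diameter at most $\eta$. There are at most $a\exp((n+1)^{2k_0})$ parts. ∎

To prove Lemma 1, translate so that $x=0$, and define

$$K=e^T,\qquad\Lambda=Kd/\epsilon,\qquad\lambda=d^{1/4},\qquad q=4\lambda/\epsilon.$$

**Discretization.** Let $\tau=T/m$, and consider the Euler scheme

$$Z_0=0,\qquad Z_{j+1}=Z_j-\tau\nabla V(Z_j)+\sqrt{2\tau}\,\xi_{j+1},$$

in which $\xi=(\xi_1,\ldots,\xi_m)$ is standard Gaussian in $\mathbb R^{md}$. Let $Y$ be the diffusion started at $0$. By (5) and Gronwall's inequality, the second moments of $Z_j$, $Y_s$, $\nabla V(Z_j)$ and $\nabla V(Y_s)$ are at most $\Lambda^C$ up to time $T$. By (12), the KL divergence of the law of $Y_T$ from that of $Z_m$ is at most

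$$\frac14\int_0^T\mathbb E|Y_s-Y_{\tau\lfloor s/\tau\rfloor}|^2ds\le T(\tau^2\Lambda^C+\tau d).$$

We fix $m\le\Lambda^C$, independent of $V$, such that the total variation distance between these two laws is at most $\epsilon/2$.

Each $Z_j$ is a $K$-Lipschitz function of $\xi$, because its squared Lipschitz constant is at most $2\tau\sum_{l<m}(1+\tau)^{2l}\le e^{2T}$. The same holds for $\nabla V(Z_j)$.

**First partition.** Let $\eta^2=\lambda/(Td)$. Apply Lemma 2 with exponent $2$, after division by $K$, to each coordinate of each $Z_j$ and $\nabla V(Z_j)$. Intersect the resulting $2d(m+1)$ partitions. For $V,V'$ in the same cell and all $j\le m$, we obtain

$$\mathbb E|Z_j-Z'_j|^2\le\eta^2d,\qquad\mathbb E|\nabla V(Z_j)-\nabla V'(Z'_j)|^2\le\eta^2d.$$

The value of $k$ in Lemma 2 is at most $k_1=CK^2Td^{3/4}\ln\Lambda$.

Fix a representative $V^\circ$ of the cell, with Euler scheme $Z^\circ$, and let $Q$ be the law of $Z_m^\circ$. For $V$ in the cell, let $g=V-V^\circ$. Both gradients are 1-Lipschitz, so

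$$\mathbb E|\nabla g(Z_j)|^2\le4\eta^2d,\qquad\mathbb E|\nabla g(Z_j^\circ)|^2\le4\eta^2d.\tag{17}$$

The chain rule for the Gaussian transitions of the two schemes gives

$$D(\operatorname{law}(Z_m)\|Q)\le\frac\tau4\sum_{j<m}\mathbb E|\nabla g(Z_j)|^2\le\lambda.\tag{18}$$

The two laws may still be almost singular. We therefore need to approximate $g$ outside a set whose probability under $Q$ is much smaller than $e^{-\lambda}$.

**Second partition.** Let $F_V(\xi)=g(Z_m^\circ(\xi))$. The function $|\nabla g(Z_m^\circ)|$ is $2K$-Lipschitz in $\xi$, and its mean is at most $2\sqrt\lambda$ by (17). Gaussian concentration yields

$$\||\nabla F_V|\|_{2q}\le K(2\sqrt\lambda+CK\sqrt q)\le CK^2\sqrt q.$$

By (1), (5) and Taylor's formula, $|\mathbb EF_V|\le B+\Lambda^C$. Lemma 2 now splits the cell into parts in which $\|F_V-F_{V'}\|_q\le\epsilon/e$. The value of $k$ is at most

$$k_2=CK^4q^3\epsilon^{-2}\ln\Lambda\le CK^4\epsilon^{-5}d^{3/4}\ln\Lambda.$$

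For $V,V'$ in the same part, Markov's inequality gives $Q(|V-V'|>\epsilon)\le e^{-q}$. By (13) and (18), the probability that $Z_m$ falls in this set is at most $(\lambda+\ln2)/q\le\epsilon/2$. The probability for $Y_T$ is thus at most $\epsilon$.

The logarithm of the total number of parts is at most $\ln B+\Lambda^{C(k_1+k_2)}$. Since $\ln^2\Lambda\le Ce^T\epsilon^{-1}\ln^2(d+1)$, this is at most $\ln B+e^{\Delta_0}$. ∎

## Appendix C. Proof of Theorem 2

We need a cutoff function whose Hessian bound does not depend on $d$. The convex envelope construction below is known; see [18].

**Lemma 3.** For every nonempty $U\subset\mathbb R^d$ and $R>0$, there is a smooth $\phi:\mathbb R^d\to[0,1]$ such that $\phi\ge1/2$ on $U$, $\phi(y)=0$ if $\operatorname{dist}(y,U)\ge R$, and $\|\nabla^2\phi\|_{op}\le18/R^2$.

*Proof.* Let $r=R/3$ and $F=\{y:\operatorname{dist}(y,U)\ge2r\}$. Define

$$\phi_-=\big(1-\operatorname{dist}(\cdot,U)^2/r^2\big)_+,\qquad\phi_+=\min\{1,\operatorname{dist}(\cdot,F)^2/r^2\}.$$

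Then $\phi_-\le\phi_+$, and $\phi_-+|\cdot|^2/r^2$ is convex. The function $G=\phi_++|\cdot|^2/r^2$ satisfies $G(y+z)+G(y-z)-2G(y)\le4|z|^2/r^2$. Its convex envelope satisfies the same inequality, as is seen by translating all points of a convex combination by $\pm z$.

Let $\phi_0$ be this envelope minus $|\cdot|^2/r^2$. Then $\phi_-\le\phi_0\le\phi_+$, and the second differences of $\phi_0$ are at most $2|z|^2/r^2$ in absolute value. In particular, $\phi_0=1$ on $U$ and $\phi_0=0$ on $F$. Convolution with an even smooth pdf supported in $B(0,r/2)$ changes $\phi_0$ by at most $1/4$, and gives $\phi$. ∎

We write $f(A)=\int_Af$. The hypothesis on $N$ implies $M\ge e^{37w}$.

**States and their neighborhoods.** For each $x$, define

$$G_x=\{z:u_{T+1}(x,z)>M\},\qquad A_x=\{y:p_1(y,G_x)\ge e^{-w}/2,\ u_T(x,y)\le Me^w\}.$$

By (6), the event $\{Y_{T+1}\in G_{Y_0},\ \iota_T\le\ln M+w\}$ has probability at least $e^{-w}$. The Markov property then gives $\mathrm P(Y_T\in A_{Y_0})\ge e^{-w}/2$. Since $u_T(x,\cdot)\le Me^w$ on $A_x$,

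$$\mathbb Ef(A_X)\ge\frac{e^{-2w}}{2M},\qquad X\sim f.\tag{19}$$

If $y$ is within distance $\sqrt w$ of a point of $A_x$, then (9) gives $p_1(y,G_x)\ge e^{-4w}/4\ge e^{-6w}$. Therefore

$$u_{T+2}(x,y)=\int p_1(y,z)u_{T+1}(x,z)\,dz\ge M_1:=Me^{-6w}.$$

The $\sqrt w$-neighborhood of $A_x$ is thus contained in $E_x=\{y:u_{T+2}(x,y)\ge M_1\}$. By Markov's inequality and the symmetry of $u_{T+2}$, for all $x$ and $y$,

$$f(E_x)\le1/M_1,\qquad\mathrm P(y\in E_X)\le1/M_1.\tag{20}$$

**Construction of the alternatives.** Draw $x_1,\ldots,x_n$ independently from $f$, with $n=\lfloor M_1e^{-w}\rfloor$. Let $U=\bigcup_iA_{x_i}$ and $E=\bigcup_iE_{x_i}$. By (20), $n\mathrm P(y\in A_X)\le1$, and hence $\mathrm P(y\in U)\ge\frac n2\mathrm P(y\in A_X)$. From (19),

$$\mathbb Ef(U)\ge e^{-9w}/8\ge2e^{-12w}.$$

Call the configuration $(x_i)$ *good* if $f(U)\ge e^{-12w}$. It is good with probability at least $e^{-12w}$.

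For a good configuration, take $\phi$ from Lemma 3 with $R=\sqrt w$. Let $f'=fe^{26w\phi}/Z$, in which $Z$ is the normalizing constant. Then $e^w\le Z\le e^{26w}$, and the Hessian of $\ln f'$ has norm at most $1+26\cdot18<500$. Hence $f'\in\mathcal N(f;500,26w)$. Since $\phi=0$ outside $E$,

$$f'(E^c)\le e^{-w}.\tag{21}$$

**Bound for a fixed estimate.** For a function $\psi$, let $\bar\psi=\min\{\psi_+,e^{26w}f\}$. Say that $\psi$ *finds* the configuration if $\int\bar\psi\le2$ and $\int_E\bar\psi\ge5e^{-w}$. If $\psi$ does not find a good configuration, then

$$\|\psi-f'\|_1\ge1-6e^{-w}.\tag{22}$$

Indeed, if $\int\bar\psi>2$, then the error exceeds one. Otherwise, $f'\le e^{26w}f$ and (21) give $\int\min\{\psi_+,f'\}\le6e^{-w}$.

Fix $\psi$ with $\int\bar\psi\le2$. By (20), the independent variables $\int_{E_{x_i}}\bar\psi$ lie in $[0,b]$, with $b=e^{32w}/M$. Their sum $S$ has mean at most $2e^{-w}$. Since $\mathbb Ee^{S/b}\le\exp((e-1)\mathbb ES/b)$,

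$$\mathrm P(\psi\text{ finds the configuration})\le\mathrm P(S\ge5e^{-w})\le\exp(-Me^{-33w}).\tag{23}$$

**Bound for an estimator.** First let the data be drawn from $f$, independently of the configuration. By (23) and Fubini's theorem, there is a good configuration that $\hat f$ finds with probability at most $\exp(12w-Me^{-33w})$. Now draw the data from the corresponding $f'$. The likelihood ratio is at most $e^{26wN}$, so the probability becomes at most

$$\exp(26wN+12w-Me^{-33w})\le e^{-w}.$$

The last step uses $Me^{-33w}\ge Ne^{4w}\ge39wN$. Together with (22), this proves (7). ∎

## Appendix D. Proof of Theorem 3

By (11), $\mathrm P(\iota_1>V(Y_0)+d)\le e^{-d}$. By Assumption 2(b), $\mathrm P(V(Y_0)>hd)$ is exponentially small for $h>\beta^{-1}\ln C_0$. Hence $\sigma^*\le\sigma(1)<\infty$.

**Upper bound.** Choose $T$ and $s_0$ with $\sigma(T)<s_0<s$. Let $J$ be the joint law of $(Y_0,Y_T)$ for $f_d$. There is a $c>0$ such that $J(\ln u_T>s_0d)\le e^{-cd}$ for large $d$.

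Let $f'\in\mathcal N(f_d;L,a_d)$, with joint law $J'$ and kernel $u'_T$. Put $g=\ln(f'/f_d)$. Since $|g|\le a_d$ and $\|\nabla^2g\|_{op}\le L+1$, Taylor's formula gives $|\nabla g|^2\le4(L+1)a_d$. By the chain rule and (12),

$$D(J'\|J)\le a_d+T(L+1)a_d=o(d).$$

Moreover,

$$\ln u'_T(x,y)=\ln u_T(x,y)+\ln\frac{dJ'}{dJ}(x,y)-g(x)-g(y).$$

Apply the two inequalities in (13) to the first two terms on the right. For every $\eta>0$, we obtain $J'(\ln u'_T>(s_0+\eta)d)\to0$, uniformly in $f'$.

For large $d$, the curvature and time parameters of $\hat f_0$ exceed $L$ and $T$, and its parameter $M$ satisfies $\ln M=sd-o(d)$. Theorem 1 proves (a).

**Lower bound.** Let $0<\eta<(\sigma^*-s)/75$, and choose $T$ with $\sigma(T)<\sigma^*+\eta$. Put $\ln M=(\sigma^*-\eta)d$ and $w=2\eta d$. Then $\mathrm P(\iota_T>\ln M+w)$ is exponentially small. Since $\sigma(T+1)\ge\sigma^*$, we also have $\mathrm P(\iota_{T+1}>\ln M)=e^{-o(d)}$ along a subsequence.

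For infinitely many $d$, both (6) and $N\le Me^{-37w}$ therefore hold. For these $d$, Theorem 2 shows that the minimax risk over $\mathcal N(f_d;500,52\eta d)$ is at least $1-7e^{-2\eta d}$.

Take $\eta_j\to0$, and choose increasing dimensions $d_j$ with this property and with $\eta_jd_j\to\infty$. Set $a_{d_j}=52\eta_jd_j$, and $a_d=0$ for all other $d$. The minimax risk never exceeds one, so (b) follows. ∎

## Appendix E. Proof of Theorem 4

**Upper bound.** We first show that, for $\alpha>1$,

$$\int p_t(x,y)^\alpha dy\le\Big(\frac{2\pi e(1-e^{-2t})}{\alpha}\Big)^{-(\alpha-1)d/2}.\tag{24}$$

The argument is in the spirit of Carlen and Loss [19]. Suppose first that all derivatives of $V$ of order at least two are bounded, and that the initial law is Gaussian. The pdf $\rho$ of $Y_t$ is then smooth and rapidly decreasing, and $\partial_t\rho=\nabla\cdot(\nabla\rho+\rho\nabla V)$.

Let $S=\int\rho^\alpha$, $\nu=\rho^\alpha/S$ and $H=-(\ln S)/(\alpha-1)$. Integration by parts gives

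$$H'=\frac1\alpha\int\frac{|\nabla\nu|^2}{\nu}-\int\nu\operatorname{tr}\nabla^2V.$$

Jensen's inequality gives $\int\nu\ln\rho^{1-\alpha}\le-\ln S$. Hence the entropy $-\int\nu\ln\nu=-\alpha\int\nu\ln\rho+\ln S$ is at most $H$. Stam's inequality [20] states that a pdf with entropy $H_1$ has Fisher information at least $2\pi ed\,e^{-2H_1/d}$. Thus $\mathcal E=e^{2H/d}/(2\pi e)$ satisfies

$$\mathcal E'\ge2/\alpha-2\mathcal E.$$

It follows that $\mathcal E(t)\ge(1-e^{-2t})/\alpha$, which is the required bound for $\rho$. In general, mollify $V$ and let the initial law tend to the point $x$. The laws of $Y_t$ converge weakly, and the $L^\alpha$ norm is lower semicontinuous. This proves (24).

Given $\eta>0$, choose $T$ and $\alpha$ with $\frac12\ln\frac\alpha{1-e^{-2T}}\le\eta$. By (24) and Markov's inequality,

$$\mathrm P\big(\ln p_T(Y_0,Y_T)>(2\eta-h_0)d\big)\le e^{-(\alpha-1)\eta d}.$$

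Since $\iota_T=\ln p_T(Y_0,Y_T)+V(Y_T)$, every $f\in\mathcal H(h)$ satisfies

$$\mathrm P\big(\iota_T>(h-h_0+2\eta)d\big)\le1/d+e^{-(\alpha-1)\eta d}.$$

Take $2\eta<s-h+h_0$ and apply Theorem 1.

**Lower bound.** Choose $s<s'<h-h_0$, and let $M=\lceil e^{s'd}\rceil$. Fix $M$ groups of $M$ sites each, with all sites far apart. Select one site uniformly and independently from each group.

There is a smooth function $U$ with $\|\nabla^2U\|_{op}\le1$ that equals $|y-a|^2/2$ on the unit ball around each selected site $a$, is at least $1/2$ elsewhere, and grows quadratically at infinity. It is obtained by adding disjoint radial wells to a function that is constant on a large ball. Let $f\propto\exp(-r^2U(\cdot/r))$, which belongs to $\mathcal F(1)$.

Let $r\to\infty$ with $d$ fixed. The mass outside the $M$ selected balls of radius $r$ tends to zero, and the normalizing constant tends to $M(2\pi)^{d/2}$. Hence $\mathrm P(f(X)<e^{-hd})$ tends to

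$$\mathrm P\big(\ln M+\tfrac d2\ln(2\pi)+\tfrac12\chi_d^2>hd\big),$$

which is exponentially small in $d$. Thus $f\in\mathcal H(h)$ for large $d$ and $r$. With the loss capped at one, we may replace $f$, at an arbitrarily small cost, by the equal mixture $\tilde f$ of standard Gaussians conditioned on these balls.

The samples visit at most $N$ groups. Given the samples, the selected site in every other group is still uniform. If $\int\hat f_+>2$, then the error exceeds one. Otherwise, the conditional mean of $\int\min\{\hat f_+,\tilde f\}$ is at most $(N+2)/M$. The Bayes risk is therefore at least $1-(N+2)/M$, which tends to one. ∎

## Appendix F. Proof of Theorem 5

**Upper bound.** For a compactly supported $C^1$ vector field $b$, integration by parts gives

$$\mathbb E(\nabla\cdot b-b\cdot\nabla V)^2=\mathbb E\operatorname{tr}\big((\nabla b)^2\big)+\mathbb E[b^T\nabla^2V\,b].$$

Take $b=\chi\nabla V$ and remove the cutoff $\chi$, using (14) and Fatou's lemma. This gives $\mathbb E(\operatorname{tr}\nabla^2f/f)^2\le2d$, and hence $\|\operatorname{tr}\nabla^2f\|_1\le\sqrt{2d}$.

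Use the estimator $n(x,r)/(Nv_dr^d)$ with $r^2=d^{1/2-\eta}$, and denote its mean by $f_r(x)$. By Green's formula, $f_r-f$ is the convolution of $\operatorname{tr}\nabla^2f$ with a nonnegative function of integral $r^2/(2(d+2))$. Thus $\|f_r-f\|_1\le d^{-\eta}$.

The mean absolute deviation of the estimator at $x$ is at most $\min\{2f_r(x),\sqrt{f_r(x)/(Nv_dr^d)}\}$. The set $\{f\ge e^{-hd}\}$ has volume at most $e^{hd}$. Using the second bound on this set and the first one elsewhere, the integrated deviation is at most

$$\sqrt{\frac{e^{hd}}{Nv_dr^d}}+2\Big(\frac1d+d^{-\eta}\Big).$$

This tends to zero, because $Nv_dr^d\ge N(r^2/d)^{d/2}\ge d^{\eta d/2}$.

**Lower bound.** Let $r_0^2=d^{1/2+\eta}$ and $b=d^{1/2+\eta/2}$. Consider $x$ with $|x|^2\le d+b$. These points have Gaussian probability tending to one.

Expanding the exponential shows that the average of $f$ over the sphere of radius $s$ around $x$ equals $f(x)\,\mathbb Ea_J$, in which

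$$J\sim\operatorname{Poisson}(s^2/2),\qquad a_j=\prod_{i=0}^{j-1}\frac{|x|^2}{d+2i}.$$

For large $d$, all $a_j$ are at most $e^{b^2/d}=e^{d^\eta}$. Let $j_0=\lfloor r_0^2/16\rfloor$. The sequence $a_j$ decreases for $j\ge j_0$, and

$$\ln a_{j_0}\le\frac{j_0b}d-\frac{j_0(j_0-1)}{2d}\to-\infty.$$

If $s\ge r_0/2$, then $\mathrm P(J<j_0)\le e^{-r_0^2/64}$. The spheres with $s<r_0/2$ fill a fraction at most $2^{-d}$ of any ball of radius $r\ge r_0$. Hence there is a positive sequence $\omega_d\to0$, independent of $x$, such that

$$f(B(x,r))\le\omega_df(x)v_dr^d\qquad\text{for all }r\ge r_0.$$

Daniels' inequality [21], applied to the distances $|X_i-x|$, states that

$$\mathrm P\Big(\sup_{r>0}\frac{n(x,r)}{Nf(B(x,r))}>u\Big)\le\frac1u.$$

In addition, the probability that $B(x,r_0)$ contains a sample is at most $N(2\pi)^{-d/2}v_dr_0^d\le N(er_0^2/d)^{d/2}$, which tends to zero. Taking $u=\omega_d^{-1/2}$, we obtain $f^*(x)\le\sqrt{\omega_d}f(x)$ with probability tending to one, uniformly in $x$. Therefore $\mathbb E\int(f-f^*)_+\to1$, which proves (b). ∎

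## Appendix G. Proof of Proposition 1

**Part (a).** Rotations do not change the law of $\iota_T$. For a product, $\iota_T$ is a sum of $d$ independent copies of the one dimensional information $\iota_T^{(1)}$. By (11) and Assumption 2(b),

$$\mathbb Ee^{\theta\iota_T^{(1)}}\le\mathbb Ef_1(X)^{-\theta}<\infty,\qquad0<\theta<\min\{\beta,1\}.$$

Chernoff's bound and Jensen's inequality give

$$\sigma(T)\le\mathbb E\iota_T^{(1)}\le\mathbb E\ln\|u_T(X,\cdot)\|^2_{L^2(f_1)}.$$

The only invariant functions of the diffusion are constants, so $u_T(x,\cdot)=P_{T-1}u_1(x,\cdot)\to1$ in $L^2(f_1)$. By (11), the logarithm lies between $0$ and the integrable function $V$. Dominated convergence gives $\sigma(T)\to0$.

**Part (b).** Let $q=1+e^{-2t/A}$. By Gross' theorem [22, Section 5.2], the assumed inequality implies $\|P_t\phi\|_{L^2(f_d)}\le e^{bd/2}\|\phi\|_{L^q(f_d)}$. Take $\phi=u_1(x,\cdot)$, which has mean one. Hölder's inequality and (11) give $\mathbb E\phi^q\le e^{(q-1)V(x)}$. Hence

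$$\mathbb E[e^{\iota_{1+t}}\mid Y_0=x]\le\exp\big(bd+2e^{-2t/A}V(x)\big).$$

For any $h>\beta^{-1}\ln C_0$, Markov's inequality and Assumption 2(b) give $\sigma(1+t)\le b+2he^{-2t/A}$. Let $t\to\infty$.

**Part (c).** Two independent points lie in the same set of the partition with probability at most $e^{-bd}$. Therefore

$$\mathrm P(Y_0\text{ and }Y_T\text{ lie in the same set},\ \iota_T\le sd)\le e^{(s-b)d}.$$

For $s<b$, it follows that $\mathrm P(\iota_T>sd)$ stays bounded away from zero. Thus $\sigma(T)\ge b$ for every $T$. ∎
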